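# Consensus-Based State Estimation with Size-Independent Error: A Weighted PBH Test and Exact Instability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus-based observer corrects each local estimate by means of output errors and of disagreements between neighbors, formed with prescribed weights. We determine when such an observer can estimate the state of a discrete-time linear time-invariant (LTI) system with a worst-case error that does not grow with the network, under bounded perturbations at every node. We consider any family of digraphs with bounded degrees, weights bounded above and away from zero, and finitely many sensor types. The answer is a Popov–Belevitch–Hautus (PBH) test in which a mode with eigenvalue $\lambda$ may grow by a factor $|\lambda|$ per hop. The test is necessary even for nonlinear, time-varying and centrally designed observers. It is sufficient for an LTI observer that relays its residuals, and for a nonlinear observer that exchanges only estimates. When sensors and consensus terms are aligned with the Jordan miniblocks, as in the scheme of Fattore, Valcher, Gao and Yang, the test reduces to one inequality $|\lambda|\alpha<1$ per unstable miniblock, where $\alpha$ is the escape rate of a random walk. In this aligned case, an explicit linear observer with no additional messages attains the threshold on trees.

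## I. Introduction

In distributed state estimation, every agent of a network has to reconstruct the state of a plant from partial measurements and from the estimates of its neighbors. In continuous time, a large coupling gain can overcome any instability of the plant. In discrete time, information advances by one hop per communication round, and the errors of an unstable plant grow while it travels.

Several designs work on any fixed network under detectability conditions alone. Park and Martins [3] augment the observer state, Mitra and Sundaram [4] reassign the edge weights so that information flows along spanning trees, and Wang *et al.* [5] use several rounds per sample. The trade-offs among such designs are discussed in [6].

Fattore, Valcher, Gao and Yang [1], [2] keep the given weights and use a single round. In [1], which refines a scheme of Gao and Yang, each agent estimates by itself the Jordan miniblocks that it observes entirely. For every other unstable miniblock it runs a consensus iteration with a scalar gain $k$. This observer converges if and only if, for each such miniblock,

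$$|\lambda|\max_{\mu}|1-k\mu|<1, \tag{1}$$

where $\lambda$ is the eigenvalue of the miniblock and $\mu$ ranges over the spectrum of a grounded Laplacian.

It is natural to ask how much of (1) is due to the network and how much to the form of the observer. Allowing more general gains can only relax (1), but convergence alone says nothing about transients, which may grow exponentially with the number of agents. We therefore ask for the largest instability that *any* observer driven by the same signals can tolerate, with an error bound independent of the network size.

Related limits are known in special settings. The loss of consensusability in large grounded networks with a common gain is studied in [7]. Lower bounds based on finite propagation speed are standard in distributed optimization, where they are proved on a worst-case path [8]. Finite communication speed has been treated for spatially invariant systems [9], and detectability of 2D systems has a rank characterization [10]. Both theories rely on shift invariance. For heterogeneous networks, system level synthesis expresses locality as a convex constraint [11], and uniform stabilizability and detectability, together with a growth condition on the graph, yield feedback of sufficiently large radius [12]. To our knowledge, no exact modal test is available for heterogeneous networks at a prescribed communication speed.

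We prove the following results for families of networks with bounded degrees and bounded coefficients.

1. For any linear network system with nearest-neighbor couplings, a size-independent error bound is achievable if and only if a PBH inequality holds uniformly in exponentially weighted norms (Theorem 3). In that case, it is achieved by an LTI observer with bounded local memory and locally computed gains.
2. For consensus-based observers with finitely many sensor types and weights bounded away from zero, the inequality amounts to the absence of certain hidden modes. Additional messages do not change the condition if nonlinear processing is allowed (Theorem 5).
3. In the setting of [1], the condition is $|\lambda|\alpha<1$ for each unstable miniblock (Theorem 6). We also find the exact minimax error for scalar plants, and a linear observer that attains the threshold on trees.

The proofs borrow the local principle of Bochner, Phillips and Allan [13], [14], the idea of limit operators [15], the realization used in system level synthesis [11], and signaling by quantization [16]. Killed random walks were used to quantify locality in [17], and our criterion resembles the finite-volume criterion of Dobrushin and Shlosman [18].

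Section II states the problem, Section III solves it, Section IV gives three examples, and Section V concludes.

**Notation.** We write $[h,k]=\{h,\dots,k\}$. For a vector, $|\cdot|$ is the largest modulus of its entries, and $\|\cdot\|$ is the induced matrix norm. The vector of all ones is $\mathbf 1$.

In a weighted digraph, $a_{ij}>0$ means that agent $i$ listens to agent $j\ne i$. We set $\mathcal N_i=\{j:a_{ij}>0\}$ and $d_i=\sum_j a_{ij}$, and we denote the Laplacian by $\mathcal L$. The *distance* $\delta(i,j)$ is the number of edges of a shortest path from $j$ to $i$, and it is infinite if there is no such path. The *ball* of radius $R$ about $i$ is $\{j:\delta(i,j)\le R\}$. A matrix partitioned according to the agents has *range* $s$ if its $(i,j)$ block vanishes whenever $\delta(i,j)>s$. Ranges add under multiplication.

## II. Problem Set-up

Consider a plant with $N$ sensors,

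$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\qquad x(t)\in\mathbb R^n .$$

A *consensus-based observer* has the form

$$
\begin{aligned}
\hat x_i(t+1)&=A\hat x_i(t)+Bu(t)+c_i(t)-w_i(t),\\
r_i(t)&=\begin{bmatrix}y_i(t)-C_i\hat x_i(t)\\ S_i\sum_j a_{ij}\big(\hat x_j(t)-\hat x_i(t)\big)\end{bmatrix}+v_i(t),
\end{aligned}\tag{2}
$$

where the *corrections* $c_i$ are computed from the *residuals* $r_j$. The matrix $S_i$ consists of some rows of $I_n$, and selects the entries on which agent $i$ listens. The perturbation $w_i$ accounts for round-off and for errors in the agent's copy of $u$, while $v_i$ accounts for sensor and link noise.

Stacking the errors $e_i=x-\hat x_i$, we obtain

$$e(t+1)=\mathbf Ae(t)-c(t)+w(t),\qquad r(t)=\mathbf Ce(t)+v(t), \tag{3}$$

where $\mathbf A=I_N\otimes A$ and $[\mathbf Ce]_i=\mathrm{col}\{C_ie_i,\ S_i\sum_ja_{ij}(e_i-e_j)\}$.

We fix $A$ and let the network range over a family $\mathfrak F$ of finite networks. A constant is *uniform* if it is the same for all members of $\mathfrak F$.

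**Assumption 1.** Every agent has at most $\Delta$ incoming and $\Delta$ outgoing edges. The edge weights lie in $[\underline a,\bar a]$, with $\underline a>0$. The pairs $(C_i,S_i)$ belong to a finite list, and $\mathcal N_i=\emptyset$ if $S_i$ has no rows. The constants and the list are uniform.

We distinguish two ways of computing the corrections.

- In a *local rule*, $c_i(t)$ is a function of $r_i(0),\dots,r_i(t)$. The agents exchange nothing but their estimates.
- In a *relay rule*, $c_i(t)$ is a function of the residuals $r_j(t-s)$ with $\delta(i,j)\le s\le t$. The agents may forward residuals by one hop per step.

Every local rule is a relay rule. The functions may be nonlinear and time-varying, and may depend on the entire network.

A run is *admissible* if $|e(0)|$, $|w(t)|$ and $|v(t)|$ never exceed $1$. A choice of one rule for each network is *scalable* if there is a uniform $M$ such that $|e(t)|\le M$ for all $t$, in all admissible runs. Our problem is to decide whether a scalable rule exists.

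**Remark 1.** The observer of [1] is a linear local rule. Indeed, if its Luenberger state is initialized consistently with $\hat x_i(0)$, it differs from the corresponding entries of $\hat x_i$ by a linear function of past residuals. Observers that change the weights, as in [4], or whose corrections use the estimates other than through the residuals, lie outside our class. Our lower bounds do not apply to them.

## III. Problem Solution

**A weighted PBH test:** We first study (3) without its special structure. By a *bounded family* we mean a family of systems (3) in which $\mathbf A$ and $\mathbf C$ are any real matrices of range $1$, and the norms, block sizes and numbers of neighbors are uniformly bounded. All our lower bounds for relay rules come from the following lemma.

**Lemma 2.** *Fix a network, an agent $o$ and an integer $T\ge0$, and set $\delta_j=\delta(o,j)$. Let the real vectors $g(0),\dots,g(T)$ satisfy $|g(0)|\le1$ and*

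$$\big|[g(t+1)-\mathbf Ag(t)]_j\big|\le1,\qquad \big|[\mathbf Cg(t)]_j\big|\le1\qquad\text{whenever }\delta_j<T-t. \tag{4}$$

*Then every relay rule has an admissible run with $|e_o(T)|\ge|g_o(T)|$. If the blocks $[\mathbf Cg(t)]_j$ in (4) vanish, this run has $v=0$.*

*Proof.* For $\delta_j<T-t$, set $w_j(t)=[g(t+1)-\mathbf Ag(t)]_j$ and $v_j(t)=-[\mathbf Cg(t)]_j$. Set all other perturbations to zero, and let $e^\pm$ be the runs with data $\pm(g(0),w,v)$. We claim that

$$e_j^+(t)-e_j^-(t)=2g_j(t)\qquad\text{for }\delta_j\le T-t .$$

This holds at $t=0$. If it holds up to time $t$, the two runs have the same residuals $r_k(t')$ for $t'\le t$ and $\delta_k<T-t'$. By the triangle inequality, these residuals determine $c_j(t)$ for $\delta_j<T-t$. Hence those corrections coincide, and (3) gives the claim at time $t+1$. The lemma follows by taking $t=T$ and $j=o$. ∎

For an agent $o$ and a complex number $z$ with $|z|\ge1$, define

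$$|\xi|_{o,z}=\max_{j:\ \delta(o,j)<\infty}|z|^{-\delta(o,j)}|\xi_j| .$$

**Theorem 3.** *For a bounded family, the following facts are equivalent.*

*i) There is a scalable relay rule.*

*ii) There is a uniform $\epsilon>0$ such that, for every agent $o$, every $|z|\ge1$ and every complex vector $\xi$,*

$$\max\big\{|(zI-\mathbf A)\xi|_{o,z},\ |\mathbf C\xi|_{o,z}\big\}\ \ge\ \epsilon\,|z|\,|\xi|_{o,z}. \tag{5}$$

*iii) There are uniform $T$ and $K$ such that every network admits real matrices $Y_0,\dots,Y_{T-1}$, with $Y_s$ of range $s$ and $\|Y_s\|\le K$, for which the recursion*

$$X_0=I,\qquad X_{s+1}=X_s\mathbf A-Y_s\mathbf C \tag{6}$$

*gives $\|X_T\|\le1/2$.*

*iv) There is an LTI relay rule, with uniformly bounded memory and message size per agent, such that, for uniform $M$ and $\rho<1$, all runs satisfy*

$$|e(t)|\le M\Big(\rho^t|e(0)|+\sup_s|w(s)|+\sup_s|v(s)|\Big). \tag{7}$$

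*Proof.* **i) ⇒ ii).** Suppose that (5) fails, for a given $\epsilon$, at some $o'$, $z$ and $\xi$. Let $o$ be an agent at which the maximum defining $|\xi|_{o',z}$ is attained. Scale $\xi$ so that $|\xi_o|=1$ and some entry of $\xi_o$ equals $1$. With $\delta_j=\delta(o,j)$, the inequality $\delta(o',j)\le\delta(o',o)+\delta_j$ gives

$$|\xi_j|\le|z|^{\delta_j},\qquad \big|[(zI-\mathbf A)\xi]_j\big|\le\epsilon|z|^{\delta_j+1},\qquad \big|[\mathbf C\xi]_j\big|\le\epsilon|z|^{\delta_j+1} \tag{8}$$

whenever $\delta_j<\infty$.

Now let $M$ be the bound in i), and take an integer $T>2M$. Suppose that (5) fails for $\epsilon=1/T$, and set $g(t)=\frac t2\,\mathrm{Re}(z^{t-T}\xi)$. Then

$$g(t+1)-\mathbf Ag(t)=\tfrac12\,\mathrm{Re}\big(z^{t+1-T}\xi+t\,z^{t-T}(zI-\mathbf A)\xi\big).$$

For $\delta_j<T-t$ we have $|z|^{t+1-T+\delta_j}\le1$, so (8) implies (4). Since $|g_o(T)|=T/2>M$, Lemma 2 contradicts i).

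**ii) ⇒ iii).** Let $\mathcal B$ be the set of power series $X=\sum_{s\ge0}X_s\omega^s$ in which $X_s$ assigns to each network a complex matrix of range $s$, of the same size as $\mathbf A$, and

$$\sum_s\ \sup_{\mathfrak F}\|X_s\|<\infty .$$

With this norm, $\mathcal B$ is a unital Banach algebra, and $\omega I$ is a central element of norm one. Put

$$P(\omega)=\begin{bmatrix}I-\omega\mathbf A\\ \omega\mathbf C\end{bmatrix}.$$

Let $\mathcal J$ consist of the products $[X\ \ Y]P$, where $X\in\mathcal B$ and the rectangular series $Y$ obeys the same range and summability conditions. Then $\mathcal J$ is a left ideal of $\mathcal B$. We show that

$$I\in\mathcal J+\mathcal B\,(\omega-\omega_0)\qquad\text{for every }|\omega_0|\le1. \tag{9}$$

*Step 1: a left inverse at one point.* Fix $|z|\ge1$, and put $\theta=(1+\epsilon/2)^{-1}$ and $z'=z/\theta$. Applying (5) at $z'$, and using $|z'-z|=\epsilon|z|/2$, we get

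$$|P(1/z)\xi|_{o,z'}\ \ge\ \tfrac\epsilon2|\xi|_{o,z'}\ \ge\ \tfrac\epsilon2|\xi_o| .$$

By the Hahn–Banach theorem, each entry of $\xi_o$ equals $qP(1/z)\xi$ for a row $q$ that does not depend on $\xi$, vanishes on the agents at infinite distance from $o$, and satisfies

$$\sum_j|z'|^{\delta(o,j)}\|q_j\|_1\le2/\epsilon .$$

Stacking these rows over all agents gives a matrix $Q$ with $QP(1/z)=I$. Let $Q_s$ retain the blocks of $Q$ at distance exactly $s$, and set $F=\sum_sz^sQ_s\omega^s$. Then $\|F_s\|\le(2/\epsilon)\theta^s$, so $FP\in\mathcal J$. The series $H=I-FP$ satisfies

$$H(1/z)=0,\qquad \|H_s\|\le K'\theta^s,$$

where $K'$ is independent of the network and of $z$.

*Step 2: the case $\omega_0\ne0$.* Take $z=1/\omega_0$. Then $H=(\omega-\omega_0)H'$, where

$$H'_s=-\sum_{m\le s}\omega_0^{m-s-1}H_m=\sum_{m>s}\omega_0^{m-s-1}H_m .$$

The first expression shows that $H'_s$ has range $s$. The second shows that its norm decays geometrically and uniformly. Thus $H'\in\mathcal B$, and (9) holds.

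*Step 3: the case $\omega_0=0$.* If $\delta(i,j)=s$, the $(i,j)$ block of $H_m$ vanishes for $m<s$. Hence $H(1/z)=0$ implies that the $(i,j)$ block of $H_s$ is $O(1/|z|)$. For each network, let $z\to\infty$ along a sequence on which the finitely many coefficients of $F$ converge. The limit obeys the same bounds. Moreover, it has $H_0=0$, and $H_s$ has range $s-1$ for $s\ge1$. Thus $H\in\mathcal B\,\omega$, and (9) holds again.

By Lemma A.1 in the Appendix, $I\in\mathcal J$. That is, $X(I-\omega\mathbf A)+\omega Y\mathbf C=I$ for some $X$ and $Y$. Comparing coefficients and taking real parts gives (6). Since the norms of the coefficients are summable, iii) follows.

**iii) ⇒ iv).** By (6), $X_s$ has range $s$ and a uniformly bounded norm for $s\le T$. With all signals equal to zero at negative times, use the rule

$$c(t)=\sum_{s=0}^{T-1}Y_s\,r(t-s)-\sum_{s=1}^{T-1}X_s\,c(t-s). \tag{10}$$

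To implement it, agent $i$ keeps a *table* of the pairs $(r_j(t-s),c_j(t-s))$ with $\delta(i,j)\le s<T$. The table has uniformly bounded size. Apart from the agent's current pair, each entry is found in the previous table of the agent or of one of its neighbors. Thus (10) is a relay rule.

From (3) and (6),

$$X_se(t+1-s)-X_{s+1}e(t-s)=X_s(w-c)(t-s)+Y_s(r-v)(t-s).$$

We sum over $s<m$, where $m=\min\{T,t+1\}$, and use (10) to obtain

$$e(t+1)=X_me(t+1-m)+\sum_{s<m}\big(X_sw(t-s)-Y_sv(t-s)\big). \tag{11}$$

This proves (7) with $\rho=2^{-1/T}$. Finally, iv) clearly implies i). ∎

Without the weights, (5) is a uniform version of the usual PBH test. Condition iii) also provides a design. Given $T$ and $K$, it separates into one linear program per agent, which involves only the model in the ball of radius $T$ about that agent. Wrong initial entries in the tables disappear after $T$ steps, so the realization is internally stable.

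**Remark 4.** Theorem 3 also covers plants that are themselves networks, say $x(t+1)=\mathbf Ax(t)+w(t)$ and $y=\mathbf Cx+v$, such as formations with relative measurements. Suppose that agent $i$ must predict $x_i(t+1)$ from the measurements $y_j(t-s)$ with $\delta(i,j)\le s$. The two runs in Lemma 2 give agent $o$ the same data, so (5) is necessary for a uniform error bound, whatever the predictor. It is also sufficient, by using $\hat x(t+1)=\mathbf A\hat x(t)+c(t)$ with (10). In this problem no restriction on the architecture is involved.

**Hidden modes:** We return to the observers (2). A *limit network* of $\mathfrak F$ is a finite or countable network with a distinguished agent $o$, such that $\delta(o,j)<\infty$ for all $j$ and the following property holds. For every $R$ and every $\eta>0$, the ball of radius $R$ about $o$ coincides with a ball of radius $R$ in some member of $\mathfrak F$, including its center, edges and pairs $(C_j,S_j)$, up to a change of at most $\eta$ in the weights.

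A *hidden mode* of a limit network is a nonzero family of vectors $\xi_j\in\mathbb C^n$ such that, for some $|\lambda|\ge1$ and all $j$,

$$A\xi_j=\lambda\xi_j,\qquad C_j\xi_j=0,\qquad S_j\sum_ka_{jk}(\xi_j-\xi_k)=0,$$

and

$$\kappa\doteq\sup_j|\lambda|^{-\delta(o,j)}|\xi_j|<\infty .$$

A hidden mode produces no residual, and it grows in space no faster than it grows in time.

**Theorem 5.** *Under Assumption 1, the following facts are equivalent.*

*a) There is a scalable relay rule.*

*b) There is a scalable local rule, possibly nonlinear.*

*c) No limit network of $\mathfrak F$ has a hidden mode.*

*Proof.* **c) ⇒ a).** Suppose that a) fails. By Theorem 3, there are networks and data satisfying (8), with $|\xi_o|=1$ and $\epsilon\to0$. At $j=o$, (8) gives $|z|-\|A\|\le\epsilon|z|$, so $z$ stays bounded.

Number the agents in order of distance from $o$. For each radius there are finitely many numbered balls, apart from the weights. A diagonal argument gives a subsequence along which every ball is eventually fixed, while the weights, $z$ and each $\xi_j$ converge. By (8), the limit is a hidden mode of a limit network.

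**a) ⇒ c).** Let $\xi$ be a hidden mode, let $T$ be as in Theorem 3 iii), and fix an agent $j$. Copy $\xi$ from the ball of radius $R=\delta(o,j)+T$ about $o$ to an approximating member of $\mathfrak F$, and extend it by zero.

In that network, $\mathbf A\xi=\lambda\xi$ and $|\xi|\le\kappa|\lambda|^R$. Moreover, $[\mathbf C\xi]_k=O(\eta)$ for $\delta(j,k)<T$. By (6), $[X_T\xi]_j=\lambda^T\xi_j+O(\eta)$. Letting $\eta\to0$ gives

$$|\lambda|^T|\xi_j|\le\tfrac12\kappa|\lambda|^{\delta(o,j)+T}.$$

Since $j$ is arbitrary, $\kappa\le\kappa/2$, which contradicts $\xi\ne0$.

**a) ⇒ b).** The agents will transmit their tables through offsets added to their estimates.

First modify (10) by rounding every residual and every correction to the nearest integer vector. Denote the resulting signals by $e^\circ$, $r^\circ$ and $c^\circ$. Rounding adds uniformly bounded terms to (11). Hence $e^\circ$ is uniformly bounded in admissible runs, and by (3) so are $r^\circ$ and $c^\circ$. Let $K''$ be a common bound. The table of agent $j$ at time $t$ can then be encoded by an integer $m_j(t)\in[1,\Lambda]$, with $\Lambda$ uniform.

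By greedy coloring, choose $\chi_j\in[1,\Delta^2]$ so that the members of each $\mathcal N_i$ have distinct colors. Fix $\Theta\ge1$ with $\underline a\Theta-\Delta\bar a\Lambda>2K''$, and set

$$\sigma_j(0)=0,\qquad\sigma_j(t+1)=\Theta^{\chi_j}m_j(t)\mathbf 1,\qquad c_j(t)=c_j^\circ(t)+A\sigma_j(t)-\sigma_j(t+1).$$

With these corrections, $e=e^\circ+\sigma$ is uniformly bounded, and $r=r^\circ+\mathbf C\sigma$.

It remains to check, by induction on $t$, that agent $i$ can compute $c_i(t)$ from its own residuals. At $t=0$ we have $r_i=r_i^\circ$ and no earlier table is needed. At $t\ge1$ the agent knows $\sigma_i(t)$. If $\mathcal N_i\ne\emptyset$, one entry of $r_i(t)$ therefore reveals

$$\sum_{j\in\mathcal N_i}a_{ij}\Theta^{\chi_j}m_j(t-1)$$

up to an error $K''$. If two lists of messages differ, and $\chi$ is the largest color at which they do, the corresponding sums differ by at least

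$$\Theta^{\chi-1}(\underline a\Theta-\Delta\bar a\Lambda)>2K''.$$

Thus agent $i$ recovers the previous tables of its neighbors, and hence their offsets. It then computes $r_i^\circ(t)$, $c_i^\circ(t)$ and $m_i(t)$, as required.

The implication b) ⇒ a) is trivial. ∎

The local rule just constructed uses the known bounds on the initial error and on the perturbations, and its error bound is very large. Its purpose is to show that c) is the exact limit even without additional messages.

**One inequality per miniblock:** Let $A=\mathrm{diag}\{A^h\}$ be in real Jordan form, where $h$ indexes the miniblocks. Let $\lambda_h$ be the eigenvalue of $A^h$ with nonnegative imaginary part. Let $p^h$ be a corresponding eigenvector of $A$, supported on that miniblock, with $|p^h|=1$ and one entry equal to $1$. The miniblock is *unstable* if $|\lambda_h|\ge1$, and agent $i$ is *informed* about it if $C_ip^h\ne0$.

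**Assumption 2.** If agent $i$ is informed about an unstable miniblock, every vector in the unobservable subspace of $(A,C_i)$ vanishes on that miniblock. The matrix $S_i$ selects exactly the entries of the unstable miniblocks about which $i$ is not informed.

The first requirement follows from Assumption 2 of [1], and the second is the choice made there. The grounded Laplacian $\mathcal L^h$ appearing in (1) is obtained from $\mathcal L$ by deleting the rows and columns of the informed agents.

Fix an unstable miniblock $h$, and consider the following random walk. From an uninformed agent $j$, it moves to $k$ with probability $a_{jk}/d_j$, or stays in place if $\mathcal N_j=\emptyset$. It stops at the first informed agent. For the walk started at $i$, let $D$ be the largest value of $\delta(i,\cdot)$ along the walk, including its final position. Set $D=\infty$ if the walk never stops. Define

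$$\beta_s(i)=\Pr\nolimits_i[D\ge s],\qquad\beta_s=\sup_{\mathfrak F}\max_i\beta_s(i),\qquad\alpha_h=\inf_{s\ge1}\beta_s^{1/s}.$$

We call $\alpha_h$ the *escape rate*. We have

$$\beta_{s+s'}(i)\le\beta_s(i)\,\beta_{s'}. \tag{12}$$

Indeed, if all walks stop almost surely, (12) follows from the strong Markov property at the first visit to distance $s$. Otherwise, there is an agent from which the walk cannot reach any informed agent, so $\beta_{s'}=1$ and (12) is trivial. In particular, $\beta_s^{1/s}\to\alpha_h$.

**Theorem 6.** *Under Assumptions 1 and 2, a scalable relay rule, or equivalently a scalable and possibly nonlinear local rule, exists if and only if*

$$|\lambda_h|\,\alpha_h<1\qquad\text{for every unstable miniblock }h. \tag{13}$$

*Moreover, for every network, agent $o$, time $T$ and unstable miniblock $h$, every relay rule has an admissible run with $v=0$ and*

$$|e_o(T)|\ \ge\ \sum_{s=0}^T|\lambda_h|^s\beta_s(o). \tag{14}$$

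*Proof.* We begin with (14). Let $1-f_s(j)$ be the probability that the walk from $j$ stops while all its positions satisfy $\delta(o,\cdot)<s$. Then $0\le f_s\le1$ and $f_s(o)=\beta_s(o)$.

Suppose that $\delta(o,j)<s$. If $j$ is informed, then $f_s(j)=0$ and $S_jp^h=0$. If it is not, then $C_jp^h=0$ and $\sum_ka_{jk}(f_s(j)-f_s(k))=0$. In both cases $[\mathbf C(f_s\otimes p^h)]_j=0$.

With $\phi=\bar\lambda_h/|\lambda_h|$, set

$$g(t)=\sum_{s=T-t}^{T}\mathrm{Re}\big(\phi^s\lambda_h^{\,s+t-T}f_s\otimes p^h\big).$$

The vectors $g(0)$ and $g(t+1)-\mathbf Ag(t)$ all have the form $\mathrm{Re}(\phi^sf_s\otimes p^h)$, and so have norm at most $1$. Also, $[\mathbf Cg(t)]_j=0$ for $\delta(o,j)<T-t$. Since $|g_o(T)|$ is the right-hand side of (14), Lemma 2 proves that inequality.

*Necessity of (13).* Put $\gamma=|\lambda_h|$. If a scalable rule exists, (14) gives $\sum_s\gamma^s\beta_s(i)\le M$ for every agent. Hence each agent $i$ has some $s\in[1,s_0]$, where $s_0=\lceil2M\rceil$, with $\gamma^s\beta_s(i)\le1/2$. By (12), the numbers $b_R=\gamma^R\beta_R$ satisfy

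$$b_R\le\tfrac12\max_{s\in[1,s_0]}b_{R-s}\qquad(R\ge s_0).$$

Thus $b_R\to0$, and $\gamma\alpha_h<1$.

*Sufficiency of (13).* Suppose that $\xi$ is a hidden mode. After conjugation if necessary,

$$\xi_j=\sum_{h:\ \lambda_h=\lambda}f^h(j)\,p^h .$$

By Assumption 2, $f^h$ vanishes at the agents informed about $h$. At the other agents it equals its average after one step of the walk.

Choose $R$ with $|\lambda|^R\beta_R<1$. The absorption probabilities of a finite Markov chain with a fixed transition graph depend continuously on its weights. Hence $\beta_R(i)\le\beta_R$ holds on limit networks too. Stopping the walk when it reaches distance $R$ gives

$$|f^h(i)|\le\beta_R\max_{\delta(i,k)\le R}|f^h(k)| .$$

The finite number $\sup_j|\lambda|^{-\delta(o,j)}|f^h(j)|$ is therefore at most $|\lambda|^R\beta_R$ times itself, so it is zero. This holds for every $h$, which contradicts $\xi\ne0$. Theorem 5 completes the proof. ∎

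For scalar plants, the bound (14) is exact on each network.

**Proposition 7.** *Let $A=\lambda$ be scalar with $|\lambda|\ge1$, let Assumption 2 hold, and let $v=0$. Consider a network on which every walk stops almost surely. The least worst-case value of $|e_i(t)|$ over all relay rules is $\sum_{s=0}^t|\lambda|^s\beta_s(i)$, and one LTI relay rule attains it for all $i$ and $t$.*

*Proof.* Let $[\Pi_s]_{ij}$ be the probability that the walk from $i$ reaches distance $s$, and first does so at $j$. Row $i$ of $\Pi_s$ has sum $\beta_s(i)$. Moreover, $\Pi_0=I$ and $\Pi_N=0$.

If $[\mathbf C\xi]_j=0$ for all $j$ with $\delta(i,j)<s$, optional stopping gives $\xi_i=[\Pi_s\xi]_i$. Hence $I-\Pi_s=Z_s\mathbf C$, where $Z_s$ has range $s-1$ and $Z_0=0$. The choice $Y_s=\lambda^{s+1}(Z_{s+1}-Z_s)$ in (6) yields $X_s=\lambda^s\Pi_s$. With $T=N$, identity (11) gives the upper bound, and (14) gives the lower bound. ∎

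**A linear local rule on trees:** Suppose that each network is a tree when edge directions are ignored, and choose a root. We define the corrections miniblock by miniblock.

On stable miniblocks, set $c_i^h=0$. Agent $i$ knows $c_i$ and a noisy value of $C_ie_i$, so it can run a Luenberger observer for the observable part of its own error. If it is informed about $h$, Assumption 2 ensures that this produces an estimate $\hat e_i^h$ of $e_i^h$, and the agent applies $c_i^h=A^h\hat e_i^h$.

If agent $i$ is not informed about $h$, let $\zeta_i^h$ be the corresponding disagreement block of $r_i$, and set

$$c_i^h(t)=A^h\big(k_i\zeta_i^h(t)+(d_ik_i-1)\,c_i^h(t-1)\big),\qquad \frac1{k_i}=d_i-\sum_ja_{ij}a_{ji}k_j, \tag{15}$$

where the sum runs over the uninformed children of $i$. This is the consensus update of [1], with an agent-dependent gain and a momentum term [19].

**Proposition 8.** *Let $\mathfrak F$ be a family of trees satisfying Assumptions 1 and 2. If (13) holds, the LTI local rule above is well defined and satisfies (7).*

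*Proof.* The errors on stable miniblocks and at informed agents satisfy (7), because there are finitely many sensor types.

Fix an unstable $h$. Since $\alpha_h<1$, every agent is within a uniform distance of an informed agent. By Assumption 1, the expected duration of the walk then has a uniform bound $\nu$.

Write $\mathcal L^h=\mathcal D-W$, with $\mathcal D=\mathrm{diag}\{d_i\}$. This is a nonsingular M-matrix, and the entries of $G=(\mathcal L^h)^{-1}\mathcal D$ are the expected numbers of visits of the walk. The numbers $1/k_i$ are the pivots of Gaussian elimination from the leaves, so $0<1/k_i\le d_i$.

Let $\Gamma=\mathrm{diag}\{k_i\}$, and split $\Gamma W=U+V$. Here $U$ contains the entries $(i,j)$ with $j$ a child of $i$, and $V$ those with $j$ the parent of $i$. By (15), $UV=\Gamma\mathcal D-I$. Therefore

$$\Gamma\mathcal L^h=(I-U)(I-V),\qquad (I-V)^{-1}(I-U)^{-1}=(\mathcal L^h)^{-1}\Gamma^{-1}\le G,$$

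where the inequality is entrywise. Since $U$ and $V$ are nonnegative and nilpotent, it follows that $d_ik_i\le\nu$ and that $U^s,V^s\le G$. The nonzero entries of $U^s$ and $V^s$ lie at distance exactly $s$. Hence

$$\|U^s\|\le\nu\beta_s,\qquad\|V^s\|\le\nu\beta_s .$$

By (13), the powers of $\tilde U=U\otimes A^h$ and $\tilde V=V\otimes A^h$ decay geometrically and uniformly.

Let $\varepsilon$ stack the errors $e_i^h$ of the uninformed agents. Eliminating $c_i^h$ from (3) and (15) gives, for $t\ge1$,

$$\varepsilon(t+1)-\tilde V\varepsilon(t)=\tilde U\big(\varepsilon(t)-\tilde V\varepsilon(t-1)\big)+\psi(t).$$

Here $\psi(t)$ is a linear function, of uniformly bounded norm, of $w(t)$, $w(t-1)$, $v(t)$ and the errors of the informed agents. This is a cascade of two uniformly exponentially stable systems, which proves (7). ∎

**Remark 9.** Conditions (1) and (13) involve the same informed agents and the same random walk. For small $k>0$, the matrix $I-k\mathcal L^h$ describes a lazy version of the walk, and its spectral radius governs the probability of surviving for $s$ *steps*. The escape rate governs the probability of traveling $s$ *hops* away from the start.

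Condition (1) decides the convergence of one observer on one network. Condition (13) decides uniform boundedness for all observers that use the same signals. Neither the size of a miniblock nor its partial observation by uninformed agents enters (13). Thus the simplification introduced in [1], which discards partially observed miniblocks, does not lower the threshold.

## IV. Numerical Examples

In all the examples $A=\lambda$ is scalar. Informed agents have $C_i=1$ and, unless otherwise stated, do not listen. The other agents have $C_i=0$.

**A two-way chain.** The uninformed agents form an undirected path of arbitrary length, whose weights alternate between $b$ and $1/b$. Each of them also listens, with weight $1$, to an informed agent of its own. The smallest eigenvalue of the grounded Laplacian is $1$, and the largest tends to $1+2(b+1/b)$. Hence (1) is infeasible on long chains when $|\lambda|>1+b/(b^2+1)$.

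To compute the escape rate, solve the equations $[\mathcal L^hf]_j=0$ successively from one end, with $f(1)=1$. The solution is increasing, and the walk from $i$ reaches $i+s$ with probability $f(i)/f(i+s)$. The two-step transfer matrix of the recursion has determinant $1$ and trace $3+2b+2/b$. Thus $f(j)$ is comparable to $\gamma^j$, where $\gamma>1$ solves

$$\gamma+\gamma^{-1}=\sqrt{5+2b+2/b}.$$

The same holds in the other direction, so $\alpha_h=1/\gamma$.

| $b$ | Threshold given by (1) | Threshold (13), attained by (15) |
|---|---|---|
| 1 | 1.500 | 2.618 |
| 10 | 1.099 | 4.812 |
| 100 | 1.010 | 14.248 |

As $b$ grows, the first threshold tends to $1$ and the second to infinity.

The choice of $S_i$ matters. If each informed agent also listens to its partner on the path, every hidden mode must vanish at both. By Theorem 5, every $\lambda$ is then tolerated.

**A one-way chain.** Let agent $i\ge2$ listen to agent $i-1$ with weight $\vartheta\in(0,1)$, and to its own informed agent with weight $1-\vartheta$. Agent $1$ listens only to an informed agent, with weight $1$.

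The only eigenvalue of the grounded Laplacian is $1$, so (1) holds with $k=1$ for every $\lambda$. However, $\beta_s=\vartheta^{s-1}$ for $s\ge1$, and a scalable rule exists only if $|\lambda|<1/\vartheta$. The threshold is therefore not a function of the spectrum. For $\vartheta=1/2$ and $\lambda=3$, inequality (14) shows that every relay rule has a worst-case error above $10^9$ at the fiftieth agent.

**A network on which LTI local rules fall short.** Take two directed lanes with positions $0,\dots,4m$, where the agents at position $0$ are informed. Every other lane agent listens to its predecessor with weight $1/2$. For each $k\in[1,m]$, add a hub that listens, with weight $1/2$ each, to the two agents at position $4k-4$. Both agents at position $4k$ listen to this hub with weight $1/16$. Finally, private informed agents bring $d_i$ to $1$ at every uninformed lane agent.

The walk crosses one stage with probability $1/8$, and each stage has length two in the distance $\delta$. Thus (13) reads $|\lambda|<\sqrt8\approx2.83$.

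Suppose that an LTI local rule $c_i=K_i(\omega)r_i$ is scalable, where $\omega$ is the unit delay and $|\lambda|>1$. The graph is acyclic, so the response of $e_i$ to $w_i$ is $\omega/(1-\lambda\omega+\omega K_i)$, and its coefficients must be summable. Hence

$$\tau_i(\omega)=1-\frac{1-\lambda\omega}{1-\lambda\omega+\omega K_i(\omega)}$$

is analytic in the unit disc, with $\tau_i(0)=0$ and $\tau_i(1/\lambda)=1$. This is the transfer function from $\sum_ja_{ij}e_j$ to $e_i$, or from $-v_i$ to $e_i$ at an informed agent.

The $2\times2$ transfer matrix of one stage is a diagonal matrix of order $\omega^4$ plus a rank-one matrix of order $\omega^2$. Its determinant therefore vanishes to order at least $6$ at the origin, and it equals $1/128$ at $\omega=1/\lambda$. The transfer matrix from the sensor noises at position $0$ to the errors at position $4m$ has determinant bounded by $M^2$ on the disc. Schwarz's lemma gives

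$$128^{-m}\le M^2|\lambda|^{-6m}\qquad\text{for all }m,$$

so $|\lambda|\le128^{1/6}\approx2.24$. Thus Proposition 8 does not extend to all networks.

## V. Conclusions

For bounded families of network systems, size-independent estimation at one hop per step is characterized by a PBH test in exponentially weighted norms. For consensus-based observers in the setting of [1], and under Assumption 1, the test gives the exact threshold $|\lambda_h|\alpha_h<1$. The threshold is attained by LTI relay rules and by nonlinear local rules on all such families, and by LTI local rules on trees.

We have not determined the threshold of LTI local rules on general digraphs, which can be strictly smaller, nor whether linear time-varying local rules always attain (13). Our results concern the maximum norm, and mean-square criteria on networks of exponential growth may lead to different thresholds.

## Appendix

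The following lemma is a form of the local principle of [13], [14].

**Lemma A.1.** *Let $\mathcal B$ be a unital complex Banach algebra, $\omega$ a central element of norm at most one, and $\mathcal J$ a left ideal. If $I\in\mathcal J+\mathcal B(\omega-\omega_0I)$ for every $|\omega_0|\le1$, then $I\in\mathcal J$.*

*Proof.* Otherwise, $\mathcal J$ is contained in a maximal left ideal $\mathcal M$, which is closed. Multiplication by $\omega$ is an operator of norm at most one on the nonzero Banach space $\mathcal B/\mathcal M$, so it has a spectral value $\omega_0$ with $|\omega_0|\le1$.

Since $\omega$ is central, multiplication by $\omega-\omega_0I$ is an endomorphism of the simple module $\mathcal B/\mathcal M$. It is therefore zero or bijective, and the choice of $\omega_0$ excludes the second case. Hence $\omega-\omega_0I\in\mathcal M$. The hypothesis then gives $I\in\mathcal M$, a contradiction. ∎
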